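# Every Downstream Predictor at the Cost of a Linear Probe: A Characterization of Sample Complexity in Fair Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data is needed to learn and certify a representation that satisfies Equalized Odds (EO) for every downstream predictor. We consider an arbitrary class of bounded encoders whose output passes through a noise channel, such as additive Gaussian noise or a random binary code. At each fixed noise level, we show that the class of **all bounded measurable predictors** on top of these encoders has the same worst-case Rademacher complexity, up to constants, as the class of **linear probes**. There is no dependence on the representation dimension and no logarithmic loss. Consequently, for every nondegenerate encoder class, the complexity of its linear probes is the minimax rate for two problems: certifying EO in total variation uniformly over the class, and learning the accuracy–fairness frontier. The same characterization holds for the Gaussian-kernel statistic $\mathrm{EO}_k$ of Ni and Huo, once the squared norm is added to the probes. The main tool is a contraction inequality of a form that Maurer showed to be false for Lipschitz functions. We prove it by a chaining argument adapted to a Gaussian martingale.

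## 1 Introduction

A data owner who releases a representation $Z$ of an input $X$ does not control what is later built on it. Fair Representation Learning (FRL) therefore seeks a representation that is informative about a target $Y$ and that no downstream user can turn against a protected group $S$.

**Fairness for Unknown Predictors.** Let $Z_s^y$ denote the law of $Z$ given $S=s$ and $Y=y$. The largest EO gap of a predictor built on $Z$ is $\max_y d_{\mathrm{TV}}(Z_0^y,Z_1^y)$. Ni and Huo [1] regard total variation as the ideal criterion. For tractability, they replace it by a Maximum Mean Discrepancy (MMD), called $\mathrm{EO}_k$, which concerns predictors in the unit ball of a reproducing kernel Hilbert space (RKHS).

**Certificates for Learned Encoders.** When an encoder is fitted to the data, a certificate computed from the same data must hold uniformly over the encoder class $\mathcal F$. The bound in [1, 2] controls the error of $\mathrm{EO}_k^2$ through the coordinatewise Gaussian complexity

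$$
\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sum_{j=1}^d g_{ij}f_j(x_i). \tag{1}
$$

This quantity charges for each of the $d$ coordinates of the representation. The bound also comes without a matching lower bound, and it does not cover predictors outside the RKHS ball. It leaves a basic question open: *which property of an encoder class determines the statistical cost of fairness for all downstream predictors?*

### 1.1 Main Contribution: Linear Probes Determine the Sample Complexity

Let the encoders take values in the unit ball, and let $\sigma_i$ be independent random signs. Define the **probe complexity**

$$
\rho_n(\mathcal F):=\sup_{x_1,\dots,x_n}\frac1n\,\mathbb E\sup_{f\in\mathcal F}\Big\|\sum_{i=1}^n\sigma_if(x_i)\Big\|. \tag{2}
$$

It is the Rademacher complexity of the scalar functions $x\mapsto\langle v,f(x)\rangle$ with $\|v\|\le1$.

**All Predictors versus Linear Probes.** Suppose $Z=\sqrt t\,f(X)+\xi$ with $\xi$ standard Gaussian. The functions $x\mapsto\mathbb E[h(Z)\mid X=x]$, over all $f\in\mathcal F$ and all measurable $|h|\le1$, have Rademacher complexity at most

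$$
C e^{t/2}(1+t)^{3/2}\big(\rho_n(\mathcal F)+n^{-1/2}\big).
$$

A reverse inequality holds for every class, and both inequalities extend to binary codes (Theorem 2.4). The factor $e^{t/2}$ is necessary (Proposition 2.5).

**Minimax Rates for Every Encoder Class.** Under a nondegeneracy condition, Theorem 2.9 gives

$$
\text{optimal certification error}\ \asymp\ \text{optimal learning error}\ \asymp\ \rho_n(\mathcal F),
$$

with constants depending only on $t$. This is a statement about sample size. It does not say that a representation which passes a linear fairness test is fair.

**The Rate of the Kernel Certificate.** For deterministic representations and the Gaussian kernel, the same theorem gives the minimax rate for $\mathrm{EO}_k$.

As an illustration, let $f=d^{-1/2}(f_1,\dots,f_d)$, with each $f_j$ in a symmetric class of $[-1,1]$-valued functions of complexity $r_n$. Then (1) is of order $\sqrt d\,r_n$ on worst-case samples. The bound of [1] thus certifies an empirically fair encoder at level $d^{1/4}r_n^{1/2}$. In contrast, $\rho_n=r_n$, and the optimal level is of order $r_n$.

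### 1.2 Related Works: Complexity Bounds for Composed Classes

Maurer's vector-contraction inequality [3] and chain rule [4] bound composed classes through coordinatewise complexities such as (1). Foster and Rakhlin [5] use worst-case scalar complexities, at the price of $\sqrt d$ and logarithms. Maurer [3] also considers the attractive possibility that the norm average in (2) suffices for Lipschitz functions, and refutes it. We show that it does suffice after smoothing, even with a supremum over all bounded functions.

Bounds for learned kernels use Rademacher chaos [6]. Our main inequality reduces that second-order quantity to a first-order one. Vardi, Shamir and Srebro [7] found a related benefit of smooth activations in one-hidden-layer networks with bounded spectral norm.

Gitiaux and Rangwala [8] introduced Gaussian noise and $\chi^2$ bounds to certify a fixed representation against all predictors. Smoothed empirical measures are studied in [9]. Fathollah Pour and Ashtiani [10] use noise to compose classes, starting from covers of the full vector-valued class. To our knowledge, none of these works characterizes the uniform rate by a scalar class.

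Woodworth et al. [11] study the sample complexity of a single EO classifier. More recent work treats population trade-offs for kernel fairness criteria [12] and minimax estimation of a single MMD [13].

### 1.3 Role of the Martingale in the Proof

Fourier features [14] write the Gaussian kernel as an average over scalar projections $\langle\omega,f(x)\rangle$. Contracting each projection separately loses $\|\omega\|\approx\sqrt d$.

We instead reveal $\omega$ in dyadic blocks along the principal components of the encoded sample. The first $2^l$ components increase the complexity by a factor $2^{l/2}$. The remaining components have singular values at most of order $2^{-l/2}\sqrt n$, so the two effects cancel.

Summing over blocks would still lose a logarithm. To remove it, we round the linear probe along a generic chain that is adapted to the same filtration.

## 2 Main Theoretical Results

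Section 2.1 defines the representations and fairness criteria. Section 2.2 states the contraction inequality and the equivalence with linear probes. Section 2.3 derives certificates and learning guarantees, and shows that they are optimal.

Throughout, $C$ and $c$ are positive universal constants, while $C_t$ and $c_t$ depend only on $t$. Encoder classes are taken countable to avoid measurability questions.

### 2.1 Noisy Representations and the EO Constraint

**Definition 2.1 (Admissible Channel).** Let $B$ be a subset of the unit ball of $\mathbb R^d$. Let $(K_a)_{a\in B}$ be probability measures on $\mathbb R^d$ with densities $L_a$ relative to a probability measure $\mu$. The channel is *admissible with budget $t>0$* if the following conditions hold.

1. For all finite families $c_i\in\mathbb R$ and $a_i\in B$,
$$\int\Big(\sum_ic_iL_{a_i}\Big)^2d\mu\le\sum_{i,j}c_ic_je^{t\langle a_i,a_j\rangle}.$$
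2. For all $a\in B$ and $v\in\mathbb R^d$, we have $\int z\,dK_a(z)=\sqrt t\,a$ and $\int\langle v,z\rangle^4d\mu(z)\le3\|v\|^4$.

The Gaussian channel $K_a=\mathcal N(\sqrt t\,a,I)$ is admissible with $\mu=K_0$. Condition 1 is then an equality, the classical second-moment identity [15].

A second example is the binary code with independent coordinates $Z_j\in\{\pm1\}$ of mean $\sqrt t\,a_j$, where $\sqrt t\|a\|_\infty\le1$. With $\mu$ uniform, $\int L_aL_b\,d\mu=\prod_j(1+ta_jb_j)$. The expansion of this product is part of the expansion of $e^{t\langle a,b\rangle}$, and every omitted term is a positive semidefinite kernel. Condition 2 is standard in both examples.

**Definition 2.2 (Settings and Criteria).** Let $\mathcal F$ be a class of maps from $\mathcal X$ to the unit ball of $\mathbb R^d$.

- In the **noisy setting**, the encoders take values in $B$ and $Z\sim K_{f(X)}$ for an admissible channel. The class $\mathcal H$ consists of all measurable $h:\mathbb R^d\to[-1,1]$.
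- In the **kernel setting**, $Z=f(X)$. The class $\mathcal H$ is the unit ball of the RKHS of $k(z,z')=e^{-t\|z-z'\|^2/2}$.

A head $h$ predicts $\widehat Y\sim\operatorname{Bernoulli}((1+h(Z))/2)$. For a signed measure $\nu$ on $\mathcal X$, put

$$
q_{h,f}(x):=\mathbb E[h(Z)\mid X=x],\qquad \mathcal Q:=\{q_{h,f}:h\in\mathcal H,f\in\mathcal F\},\qquad \|\nu\|_f:=\sup_{h\in\mathcal H}\int q_{h,f}\,d\nu .
$$

Let $P_{sy}$ be the law of $X$ given $S=s$ and $Y=y$, for $s,y\in\{0,1\}$. The worst downstream EO gap and the balanced error are

$$
\mathrm{EO}(f):=\tfrac12\max_y\|P_{0y}-P_{1y}\|_f,\qquad
\mathrm{Err}(h,f):=\tfrac12+\tfrac18\sum_{s,y}(-1)^y\int q_{h,f}\,dP_{sy}.
$$

In the noisy setting, $\mathrm{EO}(f)=\max_yd_{\mathrm{TV}}(Z_0^y,Z_1^y)$. In the kernel setting, the statistic of [1] is

$$
\mathrm{EO}_k(f)=\Big\|\sum_yp_{y|0}(P_{0y}-P_{1y})\Big\|_f,\qquad p_{y|0}=\Pr(Y=y\mid S=0).
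$$

We use the maximum over labels as the main criterion because the two terms of $\mathrm{EO}_k$ can cancel. They do so for $Z=Y\oplus S$ when $p_{0|0}=1/2$. Our certification results cover both statistics, with the weights $p_{y|0}$ treated as given.

### 2.2 Equivalence between Downstream Predictors and Linear Probes

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\circ$ denote the coordinatewise product of vectors. For a set $T\subset\mathbb R^n$ and a scalar function class $\mathcal G$, write

$$
G(T):=\mathbb E\sup_{u\in T}\langle g,u\rangle,\qquad
\kappa(T):=\sup_{\|c\|\le1}G(c\circ T),\qquad
R_n(\mathcal G):=\sup_{x_1,\dots,x_n}\mathbb E\sup_{q\in\mathcal G}\sum_i\sigma_iq(x_i).
$$

The following inequality is the core of the paper.

**Theorem 2.3 (Contraction to Linear Probes).** *Let $\mathcal A$ be a set of $n$-tuples $a=(a_1,\dots,a_n)$ in the unit ball of a Hilbert space. Put*

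$$
T:=\{(\langle v,a_i\rangle)_{i\le n}:a\in\mathcal A,\ \|v\|\le1\},\qquad T':=\{(\|a_i\|^2)_{i\le n}:a\in\mathcal A\}.
$$

*For every $t>0$,*

$$
\mathbb E\sup_{a\in\mathcal A}\Big(\sum_{i,j}g_ig_je^{-t\|a_i-a_j\|^2/2}\Big)^{1/2}\le C(1+t)^{3/2}\sqrt n\,\big(1+\kappa(T)+\kappa(T')\big), \tag{3}
$$

$$
\mathbb E\sup_{a\in\mathcal A}\Big(\sum_{i,j}g_ig_je^{t\langle a_i,a_j\rangle}\Big)^{1/2}\le Ce^{t/2}(1+t)^{3/2}\sqrt n\,\big(1+\kappa(T)\big). \tag{4}
$$

The proof appears in Appendix 4.2.

Define $\bar\rho_n:=\rho_n(\mathcal F)$ in the noisy setting. In the kernel setting, define

$$\bar\rho_n:=\rho_n(\mathcal F)+\tfrac1nR_n\big(\{\|f(\cdot)\|^2:f\in\mathcal F\}\big).$$

The extra term vanishes for representations normalized to the sphere.

**Theorem 2.4 (Complexity of All Downstream Predictors).** *In the noisy setting, with $\Gamma_t:=Ce^{t/2}(1+t)^{3/2}$,*

$$
\frac{t}{4\Gamma_t}\big(\bar\rho_n-n^{-1/2}\big)\le\frac{R_n(\mathcal Q)}n\le\Gamma_t\big(\bar\rho_n+n^{-1/2}\big). \tag{5}
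$$

*In the kernel setting,*

$$
\frac{te^{-2t}}{3}\,\bar\rho_n\le\frac{R_n(\mathcal Q)}n\le C(1+t)^{3/2}\big(\bar\rho_n+n^{-1/2}\big). \tag{6}
$$

The proof appears in Appendix 4.3.

The upper bound in (5) uses only Condition 1 and allows any Hilbert space. It therefore applies to general stochastic encoders with conditionally independent coordinates. Suppose $Z_j$ has density $1+\ell_{j,x}$ relative to a probability measure $\mu_j$, and $\sum_j\|\ell_{j,x}\|_{L^2(\mu_j)}^2\le t$. The argument for binary codes gives Condition 1 with $f(x)=t^{-1/2}(\ell_{j,x})_j$. The linear probes are then the centered, normalized additive heads $\sum_jh_j(Z_j)$. Thus, under this $\chi^2$ budget, arbitrary interactions between coordinates cost only a constant factor.

**Proposition 2.5 (Necessity of the Exponential Factor).** *Suppose the upper bound in (5) holds for the Gaussian channel, for all $n$, $d$ and $\mathcal F$, with a constant $\Gamma$ in place of $\Gamma_t$. Then $\Gamma\ge\sqrt{(e^t-1)/(2\pi)}$. Moreover, the squared-norm term cannot be removed from the upper bound in (6).*

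The proof appears in Appendix 4.4.

Theorem 2.4 compares worst-case complexities, which govern distribution-free guarantees. The upper bound also holds on each individual sample, with a loss of $n^{o(1)}$.

**Proposition 2.6 (A Fixed Sample).** *In the noisy setting, for $n\ge100$ and any $x_1,\dots,x_n$,*

$$
\mathbb E\sup_{q\in\mathcal Q}\sum_ig_iq(x_i)\le C_t(\log n)^{C\log\log\log n}\Big(\sqrt n+\mathbb E\sup_{f\in\mathcal F}\Big\|\sum_ig_if(x_i)\Big\|\Big).
$$

The proof appears in Appendix 4.5.

### 2.3 Optimization Framework with Minimax Guarantees

The data consist of $n$ independent draws from each $P_{sy}$. Hats on the criteria denote plug-in versions computed from the four empirical measures. For a tolerance $\tau\ge0$, the accuracy–fairness frontier is

$$
\mathrm{Err}^*(\tau):=\inf\{\mathrm{Err}(h,f):h\in\mathcal H,\ f\in\mathcal F,\ \mathrm{EO}(f)\le\tau\}.
$$

We call $\tau$ *feasible* if some encoder satisfies the constraint.

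**Corollary 2.7 (Uniform Certificate and Learned Frontier).** *In either setting, let $\delta\in(0,1)$ and*

$$
\eta:=C_t\big(\bar\rho_n+n^{-1/2}\big)+\sqrt{2\log(4/\delta)/n}.
$$

*With probability at least $1-\delta$, both statements below hold.*

1. *For all $f\in\mathcal F$, we have $|\widehat{\mathrm{EO}}(f)-\mathrm{EO}(f)|\le\eta$. In the kernel setting, also $|\widehat{\mathrm{EO}}_k(f)-\mathrm{EO}_k(f)|\le2\eta$.*
2. *For every feasible $\tau$, let $(\hat h,\hat f)$ minimize $\widehat{\mathrm{Err}}$ to within $\eta$ subject to $\widehat{\mathrm{EO}}\le\tau+\eta$. Then*
$$
\mathrm{EO}(\hat f)\le\tau+2\eta,\qquad \mathrm{Err}(\hat h,\hat f)\le\mathrm{Err}^*(\tau)+2\eta .
$$

The proof appears in Appendix 4.6.

A lower bound must exclude classes of nearly constant encoders.

**Assumption 2.8.** There are $f_0\in\mathcal F$ and $x,x'\in\mathcal X$ with $\|f_0(x)-f_0(x')\|\ge1$.

Any other positive separation would change only the constants. We define two minimax errors, allowing randomized procedures.

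- $\mathsf{Cert}_n$ is the infimum of those $\eta$ for which some estimator $\widetilde E$ satisfies $\sup_f|\widetilde E(f)-\mathrm{EO}(f)|\le\eta$. This must hold with probability at least $3/4$ under every $(P_{sy})$.
- $\mathsf{Learn}_n(\tau)$ is the infimum of those $\eta$ for which some learner returns $(\hat h,\hat f)\in\mathcal H\times\mathcal F$ with $\mathrm{EO}(\hat f)\le\tau+\eta$ and $\mathrm{Err}(\hat h,\hat f)\le\mathrm{Err}^*(\tau)+\eta$. This must hold with probability at least $3/4$ under every $(P_{sy})$ for which $\tau$ is feasible.

**Theorem 2.9 (Minimax Rates for Every Encoder Class).** *In either setting, under Assumption 2.8, for all $n$, $d$ and $\tau\ge0$,*

$$
c_t\,\bar\rho_n\le\mathsf{Cert}_n\le C_t\,\bar\rho_n,\qquad c_t\,\bar\rho_n\le\mathsf{Learn}_n(\tau)\le C_t\,\bar\rho_n .
$$

*In the kernel setting, the certification bounds also hold for $\mathrm{EO}_k$.*

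The proof appears in Appendix 4.7.

In particular, a class of noisy encoders can be certified uniformly against all predictors if and only if $\rho_n(\mathcal F)\to0$. The lower bounds concern simultaneous certification and learners that output a member of the class. A single encoder, once chosen, can still be audited on fresh data at rate $n^{-1/2}$.

## 3 Conclusion

At a fixed noise budget, the complexity of linear probes determines the sample complexity of fair representation learning. This holds for every nondegenerate encoder class and in every dimension, even when fairness is required of all measurable predictors. With the squared norm added to the probes, it also determines the rate of the Gaussian-kernel certificate.

These results are statistical and do not make the optimization over encoders efficient. We leave open the optimal power of $1+t$ in (3), and whether Proposition 2.6 holds with a factor independent of $n$.

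## References

[1] Y. Ni and X. Huo. Kernel-based equalized odds: A quantification of accuracy-fairness trade-off in fair representation learning. arXiv, August 2025.

[2] Y. Ni and X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051, 2024.

[3] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[4] A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoretical Computer Science*, 2016.

[5] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[6] Y. Ying and C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 2010.

[7] G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

[8] X. Gitiaux and H. Rangwala. Learning smooth and fair representations. *AISTATS*, 2021.

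[9] Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 2020.

[10] A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*, 2022.

[11] B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

[12] D. Matsui Smola and A. Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.

[13] J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

[14] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[15] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

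[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## 4 Appendix

We first record the classical tools and an elementary lemma. The proofs then follow in the order of the statements.

### 4.1 Preliminary: Gaussian and Rademacher Averages

Facts (F1)–(F3) can be found in [16, 17]. Fact (F4) is Talagrand's majorizing measure theorem [18].

**(F1) Contraction.** Let $U,U^1,U^2,U^3\subset\mathbb R^n$ be indexed by a common parameter $\theta$. Suppose that for all $i,\theta,\theta'$,

$$|u_i(\theta)-u_i(\theta')|\le\sum_{j\le3}b_j|u^j_i(\theta)-u^j_i(\theta')|.$$

The Sudakov–Fernique inequality gives $G(U)\le\sqrt3\sum_jb_jG(U^j)$, and hence the same bound for $\kappa$. For Rademacher averages, coordinatewise $b$-Lipschitz maps increase the average by at most a factor $b$.

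**(F2) Comparison.** A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Also, $\mathbb E|\sum_{i\le m}\sigma_i|\ge\sqrt{m/2}$.

**(F3) Poincaré inequality and concentration.** For Lipschitz $\phi$, we have $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$. If $\phi$ is $1$-Lipschitz, then $\Pr(\phi(g)>\mathbb E\phi(g)+r)\le e^{-r^2/2}$.

**(F4) Majorizing measures.** Every bounded $T\subset\mathbb R^n$ has subsets $T_j$ with $|T_j|\le2^{2^j}$ such that

$$\sup_{u\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(u,T_j)\le C\,G(T).$$

**Lemma 4.1 (Replication).** *Let $\mathcal G$ be a uniformly bounded class and $R_n=R_n(\mathcal G)$. The sequence $R_n$ is nondecreasing. For all $x_1,\dots,x_n$ and $c\in\mathbb R^n$,*

$$
\mathbb E\sup_{q\in\mathcal G}\sum_i\sigma_ic_iq(x_i)\le2\sqrt2\,\|c\|\,R_n/\sqrt n .
$$

*Consequently, $\kappa(\{(q(x_i))_i:q\in\mathcal G\})\le2\sqrt2R_n/\sqrt n$, and $R_m\le R_{32m}/2$.*

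*Proof.* Jensen's inequality gives monotonicity. Splitting the sample gives $R_{2n}\le2R_n$.

Normalize $\|c\|^2=n$, and repeat $x_i$ exactly $\lceil c_i^2\rceil$ times. This uses at most $2n$ points. The sum $\Sigma_i$ of the signs on the copies of $x_i$ is symmetric, and $\mathbb E|\Sigma_i|\ge|c_i|/\sqrt2$ by (F2). Jensen's inequality and contraction give

$$
2R_n\ge\mathbb E\sup_q\sum_i\sigma_i\,\mathbb E|\Sigma_i|\,q(x_i)\ge2^{-1/2}\,\mathbb E\sup_q\sum_i\sigma_ic_iq(x_i).
$$

For the bound on $\kappa$, apply this conditionally with weights $c_i|g_i|$, and use $\mathbb E\|c\circ g\|\le\|c\|$. For the last claim, take $n=32m$ and let $c$ be the indicator of $m$ coordinates. ∎

### 4.2 Proof of Theorem 2.3

Put $\kappa:=1+\kappa(T)+\kappa(T')$. All quantities depend on a tuple only through its Gram matrix. By monotone convergence along a countable dense set of Gram matrices, we may assume that $\mathcal A$ is finite.

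Represent each tuple by an $n\times n$ matrix $A$ with rows $a_i$, chosen so that

$$
A^\top A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\ge\dots\ge\lambda_n,\qquad\sum_j\lambda_j\le n .
$$

Then $T=\{Av:A\in\mathcal A,\|v\|\le1\}$.

For $l\ge0$, let $\Pi_l$ project onto the first $\min(2^l-1,n)$ coordinates. For $l\ge1$, put $D_l:=\Pi_l-\Pi_{l-1}$. Setting $\lambda_j=0$ for $j>n$, monotonicity of the eigenvalues gives

$$
\sum_{l\ge1}2^l\|AD_l\|_{\mathrm{op}}^2=\sum_{l\ge1}2^l\lambda_{2^{l-1}}\le4n. \tag{7}
$$

**Step 1: Martingale decomposition.** Let $\omega\sim\mathcal N(0,I_n)$ be independent of $g$. Let $\mathbb E_l$ denote expectation over $\omega$ given $\Pi_l\omega$. For fixed $g$ and $A$, define

$$
\Psi(\omega):=\sum_ig_i\cos\big(\sqrt t\langle\omega,a_i\rangle+\tfrac\pi4\big),\qquad m_i(\omega):=\sin\big(\sqrt t\langle\omega,a_i\rangle+\tfrac\pi4\big).
$$

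We have $2\cos(x+\frac\pi4)\cos(y+\frac\pi4)=\cos(x-y)-\sin(x+y)$. Hence the quadratic form in (3) equals $2\mathbb E_\omega\Psi^2$.

The martingale $m^l:=\mathbb E_lm$ has coordinates

$$
m_i^l=\sin\big(\sqrt t\langle\Pi_l\omega,a_i\rangle+\tfrac\pi4\big)\exp\big(-\tfrac t2(\|a_i\|^2-\|\Pi_la_i\|^2)\big). \tag{8}
$$

The gradient of $\mathbb E_l\Psi$ with respect to the block $D_l\omega$ is $-\sqrt t\,V_l$, where $V_l:=D_lA^\top(g\circ m^l)$. Apply the Poincaré inequality to each block, conditionally on the earlier blocks. Orthogonality of martingale differences then gives

$$
(\mathbb E_\omega\Psi^2)^{1/2}\le|\mathbb E_\omega\Psi|+\sqrt t\,W,\qquad W^2:=\sum_{l\ge1}\mathbb E_\omega\|V_l\|^2 .
$$

Here $\mathbb E_\omega\Psi=2^{-1/2}\sum_ig_ie^{-t\|a_i\|^2/2}$. Every $U\subset[-1,1]^n$ satisfies $\mathbb E\sup_{u\in U}|\langle g,u\rangle|\le\sqrt n+2G(U)$. By (F1), it follows that $\mathbb E_g\sup_A|\mathbb E_\omega\Psi|\le C(1+t)\kappa\sqrt n$.

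To prove (3), it remains to show

$$
\mathbb E_g\sup_AW\le C(1+t)\kappa\sqrt n. \tag{9}
$$

**Step 2: Complexity of the multipliers.** For fixed $\omega$, let $M_l(\omega):=\{m^l:A\in\mathcal A\}\subset[-1,1]^n$. By (8), $m_i^l$ is a Lipschitz function of the three quantities

$$\langle\Pi_l\omega,a_i\rangle,\qquad\|a_i\|^2,\qquad\|\Pi_la_i\|,$$

with respective constants $\sqrt t$, $t/2$ and $t$.

The vectors formed from the first quantity lie in $\|\Pi_l\omega\|T$. Those formed from the second lie in $T'$. For the third, write

$$\|\Pi_la_i\|=\sqrt{\pi/2}\;\mathbb E_\zeta|\langle\Pi_l\zeta,a_i\rangle|,\qquad\zeta\sim\mathcal N(0,I_n).$$

Jensen's inequality and (F1) give

$$\kappa\big(\{(\|\Pi_la_i\|)_i:A\in\mathcal A\}\big)\le C\,\mathbb E\|\Pi_l\zeta\|\,\kappa(T)\le C2^{l/2}\kappa .$$

Another application of (F1) yields

$$
\kappa(M_l(\omega))\le C(1+t)\,\kappa\,2^{l/2}\,\Omega(\omega),\qquad\Omega(\omega):=1+\sup_{j\ge1}2^{-j/2}\|\Pi_j\omega\|. \tag{10}
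$$

We have $\mathbb E\|\Pi_j\omega\|\le2^{j/2}$. By (F3), the centered fourth moments of $\|\Pi_j\omega\|$ are bounded by a universal constant. Therefore $\mathbb E\Omega^4\le C+C\sum_j4^{-j}\le C$.

**Step 3: Nets and a uniform bound.** Choose $j_0\ge0$ with $\kappa^2\le2^{j_0}\le2\kappa^2$. Take the sets $T_j$ from (F4), and define

$$
\mathcal N_0:=\{0\},\qquad\mathcal N_l:=\{0\}\cup\bigcup_{r=1}^{2^l}rT_{l+j_0}\quad(l\ge1).
$$

These sets are deterministic, and $\log|\mathcal N_l|\le C2^l\kappa^2$. We claim that for every $A\in\mathcal A$ and $v\in\mathbb R^n$,

$$
\sum_{l\ge0}2^{l/2}\operatorname{dist}(Av,\mathcal N_l)\le C\sqrt n\,(1+\|v\|)^{3/2}. \tag{11}
$$

Let $r:=\max(1,\lceil\|v\|\rceil)$, so that $Av/r\in T$. By (F4), the terms with $2^l>r$ sum to at most $Cr2^{-j_0/2}G(T)$. This is at most $Cr\sqrt n$, because $G(T)\le\kappa\sqrt n$. For the terms with $2^l\le r$, use $0\in\mathcal N_l$ and $\|Av\|\le r\sqrt n$. They sum to at most $Cr^{3/2}\sqrt n$, which proves (11).

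Now define

$$
\Lambda(g,\omega):=\sup_{l\ge1}\ \max_{0\ne c\in\mathcal N_l-\mathcal N_{l-1}}\ \max_{b\in M_l(\omega)}\frac{\langle g,c\circ b\rangle_+}{2^{l/2}\|c\|},
$$

where an empty maximum is zero.

Fix $\omega$, $l$ and $c$. The function $g\mapsto\max_b\langle g,c\circ b\rangle/\|c\|$ is $1$-Lipschitz and has mean at most $\kappa(M_l(\omega))$. By (F3), it exceeds this value by $2^{l/2}(C_1\kappa+r)$ with probability at most $\exp(-2^{l-1}C_1^2\kappa^2-r^2)$, for $r\ge0$.

There are at most $\exp(C2^l\kappa^2)$ choices of $c$ at level $l$. For a large universal $C_1$, a union bound and (10) give

$$\Pr\nolimits_g\big(\Lambda>C(1+t)\kappa\,\Omega(\omega)+r\big)\le e^{-r^2}.$$

Consequently,

$$
(\mathbb E_{g,\omega}\Lambda^4)^{1/4}\le C(1+t)\kappa. \tag{12}
$$

**Step 4: Adapted chaining.** Fix $g$ and $A$ with $W>0$. Put

$$v(\omega):=W^{-1}\sum_lV_l,\qquad u(\omega):=Av(\omega).$$

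Then $\mathbb E_\omega\|v\|^2=1$, and $\Pi_lv$ is a function of $\Pi_l\omega$. By the tower property,

$$
W=\sum_l\mathbb E_\omega\langle g\circ m^l,AD_lv\rangle=\mathbb E_\omega\langle g\circ m,u\rangle. \tag{13}
$$

Let $p_l(\omega)$ be a point of $\mathcal N_l$ nearest to $A\Pi_lv$, with ties broken by a fixed order. Then $p_0=0$, and **$p_l$ is a function of $\Pi_l\omega$**. The triangle inequality gives

$$
\|u-p_l\|\le\operatorname{dist}(u,\mathcal N_l)+2\|A(I-\Pi_l)v\|.
$$

By the Cauchy–Schwarz inequality and (7),

$$
\sum_{l\ge0}2^{l/2}\|A(I-\Pi_l)v\|\le C\sum_{j\ge1}2^{j/2}\|AD_j\|_{\mathrm{op}}\|D_jv\|\le C\sqrt n\,\|v\|.
$$

Together with (11), this shows that $p_l\to u$ and

$$
\sum_{l\ge1}2^{l/2}\|p_l-p_{l-1}\|\le C\sqrt n\,(1+\|v\|)^{3/2}. \tag{14}
$$

The right side is integrable in $\omega$. We may therefore substitute $u=\sum_l(p_l-p_{l-1})$ into (13) and exchange sum and expectation. Since the $l$-th increment is a function of $\Pi_l\omega$, the tower property replaces $m$ by $m^l$ in the $l$-th term. Using the definition of $\Lambda$ and (14), we obtain

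$$
W=\sum_{l\ge1}\mathbb E_\omega\big\langle g,(p_l-p_{l-1})\circ m^l\big\rangle
\le C\sqrt n\;\mathbb E_\omega\big[\Lambda\,(1+\|v\|)^{3/2}\big]
\le C\sqrt n\,(\mathbb E_\omega\Lambda^4)^{1/4}.
$$

The last step uses Hölder's inequality and $\mathbb E_\omega\|v\|^2=1$. The final expression does not depend on $A$. Taking the supremum over $A$, averaging over $g$ and using (12) proves (9), and hence (3).

**Step 5: Removing the norms.** Replace each $a_i$ by the unit vector

$$\tilde a_i:=a_i\oplus\sqrt{1-\|a_i\|^2}\,e_i,$$

where $e_1,\dots,e_n$ are orthonormal. The new set $T'$ is a single point, so its $\kappa$ is zero. The new set $T$ lies in the sum of the old one and the Euclidean unit ball, so its $\kappa$ increases by at most $1$.

Off-diagonal inner products are unchanged, and diagonal ones do not decrease. Hence

$$
\sum_{i,j}g_ig_je^{t\langle a_i,a_j\rangle}\le\sum_{i,j}g_ig_je^{t\langle\tilde a_i,\tilde a_j\rangle}=e^t\sum_{i,j}g_ig_je^{-t\|\tilde a_i-\tilde a_j\|^2/2}.
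$$

Applying (3) to the padded tuples proves (4). ∎

### 4.3 Proof of Theorem 2.4

**Noisy setting.** Define $\mathcal Q_2\supset\mathcal Q$ in the same way as $\mathcal Q$, but allow all heads with $\|h\|_{L^2(\mu)}\le1$. Fix a sample and put $a_i=f(x_i)$. For such a head, Cauchy–Schwarz and Condition 1 give

$$
\sum_ig_iq_{h,f}(x_i)=\int h\sum_ig_iL_{a_i}\,d\mu\le\Big(\sum_{i,j}g_ig_je^{t\langle a_i,a_j\rangle}\Big)^{1/2}. \tag{15}
$$

Lemma 4.1 gives $\kappa(T)\le2\sqrt{2n}\,\rho_n$. Therefore (F2) and (4) yield

$$
R_n(\mathcal Q)/n\le R_n(\mathcal Q_2)/n\le\Gamma_t(\rho_n+n^{-1/2}). \tag{16}
$$

For the reverse bound, let $\|v\|\le1$ and $\alpha>0$. Write

$$
\alpha\langle v,z\rangle=\sin(\alpha\langle v,z\rangle)+e(z),\qquad\|e\|_{L^2(\mu)}\le\alpha^2. \tag{17}
$$

The norm bound follows from $|x-\sin x|\le x^2/2$ and Condition 2. Integrating (17) against $K_{f(x)}$ shows that $\alpha\sqrt t\langle v,f(\cdot)\rangle\in\mathcal Q+\alpha^2\mathcal Q_2$. By (16),

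$$
\alpha\sqrt t\,\rho_n\le R_n(\mathcal Q)/n+\alpha^2\Gamma_t(\rho_n+n^{-1/2}).
$$

The choice $\alpha=\sqrt t/(2\Gamma_t)$ proves (5).

**Kernel setting.** The supremum of $\sum_ig_ih(a_i)$ over the RKHS unit ball is the square root appearing in (3). The upper bound follows from (3), (F2), and Lemma 4.1 applied to both $T$ and $T'$.

For the lower bound, let $\mathcal D:=\{\|f(\cdot)-z\|^2:f\in\mathcal F,\|z\|\le1\}$. Each member equals $-(2/t)\log k(f(\cdot),z)$. The function $k(f(\cdot),z)$ belongs to $\mathcal Q$ and takes values in $[e^{-2t},1]$. Contraction gives $R_n(\mathcal D)\le(2e^{2t}/t)R_n(\mathcal Q)$.

Finally, $\|f\|^2\in\mathcal D$ and $4\langle v,f\rangle=\|f+v\|^2-\|f-v\|^2$. Hence $n\bar\rho_n\le\frac32R_n(\mathcal D)$, which proves (6). ∎

### 4.4 Proof of Proposition 2.5

We use a block version of Maurer's example [3]. Partition $\mathcal X=\{1,\dots,n\}$ into $r$ equal blocks, and let $j(i)$ be the block containing $i$. Let $\mathcal F$ consist of the maps $f_b(i)=b_ie_{j(i)}\in\mathbb R^r$, for $b\in\{0,1\}^n$.

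In any sample of size $n$, let $\Sigma_i$ be the sum of the signs attached to input $i$. Cauchy–Schwarz within each block gives

$$
\Big\|\sum_ib_i\Sigma_ie_{j(i)}\Big\|^2\le\frac nr\sum_i\Sigma_i^2 .
$$

The right side has mean $n^2/r$, so $\rho_n\le r^{-1/2}$.

On the sample $1,\dots,n$, choose $b_i=\mathbf 1\{\sigma_i=1\}$. Jensen's inequality in $L^1(\mu)$ gives

$$
\frac{R_n(\mathcal Q)}n\ge\frac12\Big\|\frac1r\sum_jL_{e_j}-1\Big\|_{L^1(\mu)}=\frac12\,\mathbb E\Big|\frac1r\sum_{j=1}^r\big(e^{\sqrt t\xi_j-t/2}-1\big)\Big|.
$$

The summands are independent, identically distributed and centered, with variance $e^t-1$. By the central limit theorem and uniform integrability, the right side is asymptotic to $\sqrt{(e^t-1)/(2\pi r)}$. Letting $r\to\infty$ and $n/r\to\infty$ proves the first claim.

In the kernel setting, take $r=n$, the same $b$, and $h=-k(\cdot,0)$. This gives $R_n(\mathcal Q)/n\ge(1-e^{-t/2})/2$, although $\rho_n\le n^{-1/2}$. ∎

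### 4.5 Proof of Proposition 2.6

For a family $\mathcal A$ of tuples in a unit ball, put $w(\mathcal A):=\sqrt n+\mathbb E\sup_a\|\sum_ig_ia_i\|$. Let $\mathcal A^{\otimes2}$ be the family of tuples $(a_i\otimes a_i)_i$. We first show that

$$
w(\mathcal A^{\otimes2})\le(C\log n)^{1/2}\,w(\mathcal A). \tag{18}
$$

Let $B_r$ be the supremum of $\sum_ig_i\|U^*a_i\|^2$ over $a\in\mathcal A$ and linear contractions $U$ from $\mathbb R^r$ into the Hilbert space. We have $\|U^*a_i\|=\sqrt{\pi/2}\,\mathbb E|\langle U\zeta,a_i\rangle|$ for $\zeta\sim\mathcal N(0,I_r)$. Jensen's inequality and (F1) therefore give $\mathbb EB_r\le C\sqrt r\,w(\mathcal A)$. Also, $\operatorname{Var}B_r\le n$ by (F3).

The $r$-th largest positive eigenvalue of $\sum_ig_ia_i\otimes a_i$ is at most $B_r/r$. Negative eigenvalues are handled by replacing $g$ with $-g$. Thus

$$
\mathbb E\sup_a\Big\|\sum_ig_ia_i\otimes a_i\Big\|^2\le2\sum_{r\le n}\frac{\mathbb EB_r^2}{r^2}\le C\,w(\mathcal A)^2\log n ,
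$$

which proves (18).

Now let $\mathcal A$ be the family of encoded samples. Iterate (18) $p$ times, starting from the vectors $(1\oplus a_i)/\sqrt2$. The resulting kernel is $((1+\langle a,a'\rangle)/2)^{2^p}$. Its value of $w$ is at most $2\cdot2^{pL}w(\mathcal A)$, where $L:=\frac12\log_2(C\log n)$.

For $j\ge1$, choose $p$ with $j\le2^p<2j$. By the binomial and Schur product theorems, $4^j$ times this kernel dominates $\langle a,a'\rangle^j$ in the positive semidefinite order. Hence

$$
\mathbb E\sup_a\Big\|\sum_ig_ia_i^{\otimes j}\Big\|\le2^{j+1}(2j)^Lw(\mathcal A)\le2^{j+1}e^{2j}L^Lw(\mathcal A).
$$

Expand the exponential in (15), and sum these bounds with weights $(t^j/j!)^{1/2}$. The term $j=0$ is at most $\sqrt n$. The total is at most $C_tL^Lw(\mathcal A)$, and $L^L\le C(\log n)^{C\log\log\log n}$. ∎

### 4.6 Proof of Corollary 2.7

Let $\Delta:=\max_{s,y}\sup_f\|\widehat P_{sy}-P_{sy}\|_f$. The class $\mathcal Q$ is symmetric and bounded by $1$. Symmetrization, McDiarmid's inequality and a union bound give

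$$
\Delta\le2R_n(\mathcal Q)/n+\sqrt{2\log(4/\delta)/n}
$$

with probability at least $1-\delta$. By Theorem 2.4, the right side is at most $\eta$.

By the triangle inequality, the plug-in errors of $\mathrm{EO}$, $\mathrm{EO}_k$ and $\mathrm{Err}$ are at most $\Delta$, $2\Delta$ and $\Delta/2$, respectively. This proves statement 1.

On the same event, every encoder with $\mathrm{EO}\le\tau$ satisfies the empirical constraint. Conversely, every encoder satisfying that constraint has $\mathrm{EO}\le\tau+2\eta$. Comparing empirical errors proves statement 2. ∎

### 4.7 Proof of Theorem 2.9

Under Assumption 2.8, one of $f_0(x)$ and $f_0(x')$ has norm at least $1/2$. Repeating that input $n$ times gives $\rho_n\ge(8n)^{-1/2}$. The upper bounds now follow from Corollary 2.7.

For the lower bounds, let $\eta$ be achievable in either problem, and write $R_n=R_n(\mathcal Q)$. We prove

$$
\eta\ge c\,R_n/n-C_tn^{-1/2}\qquad\text{and}\qquad\eta\ge c_tn^{-1/2}. \tag{19}
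$$

A convex combination of these bounds gives $\eta\ge c_t(R_n/n+n^{-1/2})$. Theorem 2.4 then gives $\eta\ge c_t\bar\rho_n$. The two parts of (19) adapt the standard unseen-label and two-point arguments.

**A family with unseen signs.** Let $N=128n$. Choose $x_1,\dots,x_N$ on which the Rademacher average of $\mathcal Q$ is at least $R_N-1$, and fix any $x_0$. For uniform $\sigma\in\{\pm1\}^N$, define

$$
P_\sigma^\pm:=\frac1N\sum_{i:\sigma_i=\pm1}\delta_{x_i}+\frac{|\{i:\sigma_i=\mp1\}|}N\,\delta_{x_0},\qquad
\nu_\sigma:=P_\sigma^+-P_\sigma^-=\frac1N\sum_i\sigma_i(\delta_{x_i}-\delta_{x_0}).
$$

A draw from either law can be generated by choosing a uniform index $i$ and inspecting $\sigma_i$. The data therefore depend on $\sigma$ only through a set $I$ of at most $4n$ indices, chosen independently of $\sigma$. Put

$$
U:=\sup_{q\in\mathcal Q}\sum_{i\le N}\sigma_iq(x_i),\qquad U_I:=\sup_{q\in\mathcal Q}\sum_{i\in I}\sigma_iq(x_i).
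$$

We have $\mathbb EU\ge R_N-1$. By Lemma 4.1, $\mathbb E[U_I\mid I]\le R_{4n}\le R_N/2$. Given $I$, both variables have variance at most $N$, by bounded differences. Chebyshev's inequality shows that with probability at least $0.99$,

$$
U-U_I\ge R_N/2-C\sqrt N,\qquad\Big|\sum_i\sigma_i\Big|\le C\sqrt N. \tag{20}
$$

**Certification.** Set $P_{0y}=P_\sigma^+$ and $P_{1y}=P_\sigma^-$ for both labels. Then $\mathrm{EO}(f)=\frac12\|\nu_\sigma\|_f$.

Let $\sigma'$ agree with $\sigma$ on $I$ and have fresh independent signs elsewhere. It is also uniform and independent of the sampled indices, and it produces the same data. A single run of the estimator is therefore $\eta$-accurate for both $\sigma$ and $\sigma'$ with probability at least $1/2$.

Choose $f^*$, depending only on $\sigma$, with $\|\sum_i\sigma_i\delta_{x_i}\|_{f^*}\ge U-1$. Then

$$
N\|\nu_\sigma\|_{f^*}\ge U-1-\Big|\sum_i\sigma_i\Big|,\qquad
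N\|\nu_{\sigma'}\|_{f^*}\le U_I+\Big\|\sum_{i\notin I}\sigma_i'\delta_{x_i}\Big\|_{f^*}+\Big|\sum_i\sigma_i'\Big|.
$$

Given $\sigma$ and $I$, the middle term on the right has second moment at most $e^tN$. This follows from (15) in the noisy setting, and from $k(z,z)=1$ in the kernel setting. The last term has second moment $N$.

Combining these bounds with (20), the two values of $\mathrm{EO}(f^*)$ differ by at least $R_N/(4N)-C_tN^{-1/2}$ with probability at least $0.9$. This event intersects the event on which the estimator is accurate for both sign vectors. Hence

$$2\eta\ge R_N/(4N)-C_tN^{-1/2}.$$

**Learning.** Set $P_{s1}=P_\sigma^+$ and $P_{s0}=P_\sigma^-$ for both groups. Every encoder then has $\mathrm{EO}=0$, and the error of $q\in\mathcal Q$ is $\frac12-\frac14\int q\,d\nu_\sigma$.

The signs outside $I$ are independent of the learner's output $\hat q$, given the sampled indices and the signs in $I$. Thus $\sum_{i\notin I}\sigma_i\hat q(x_i)$ has second moment at most $N$. Also, $\sum_{i\in I}\sigma_i\hat q(x_i)\le U_I$. By (20), the excess error is at least $R_N/(8N)-CN^{-1/2}$ with probability at least $0.9$.

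Since $R_N\ge R_n$, the first bound in (19) holds for both problems.

**Two-point bound.** Let $\beta:=\|\delta_x-\delta_{x'}\|_{f_0}$. In the kernel setting, $\beta^2\ge2(1-e^{-t/2})$.

In the noisy setting, apply (17) with $v$ the unit vector along $f_0(x)-f_0(x')$. Since $\|L_a\|_{L^2(\mu)}\le e^{t/2}$, we get $\beta\ge\alpha\sqrt t-2\alpha^2e^{t/2}$. Optimizing over $\alpha$ gives $\beta\ge te^{-t/2}/8$.

Let $P_\theta:=(\frac12+\theta)\delta_x+(\frac12-\theta)\delta_{x'}$ with $\theta=c/\sqrt n$. For small $c$, Pinsker's inequality shows that any two data laws built from $P_0$ and $P_{\pm\theta}$ are at total variation distance less than $1/2$. A procedure that succeeds with probability $3/4$ under both laws must therefore have an output that is valid for both.

- For certification, take $P_{1y}=P_0$, and compare $P_{0y}=P_0$ with $P_{0y}=P_\theta$. The values of $\mathrm{EO}(f_0)$ are $0$ and $\theta\beta/2$.
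- For learning, take $P_{s0}=P_0$, and compare $P_{s1}=P_\theta$ with $P_{s1}=P_{-\theta}$. Since $\mathcal Q$ is symmetric, the two excess errors of any $q$ sum to at least $\theta\beta/2$.

In both cases $\eta\ge\theta\beta/4$, which is the second bound in (19).

Finally, every certification instance above has $P_{s0}=P_{s1}$. On these instances $\mathrm{EO}_k=2\,\mathrm{EO}$ in the kernel setting, so the lower bound also holds for $\mathrm{EO}_k$. ∎
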